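\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\msign}{msign}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
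\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}

\title{Closed-Form Muon Updates Single Out the Stiefel Manifold\\ among Tall Compact Manifolds of Low Codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solonko, Molozhavenko and Rakhuba showed that the exact Muon step on the Stiefel manifold is given by one polar factor. We prove a converse. We consider submanifolds of $\R^{n\times p}$, $p\ge26$, that have codimension less than $p(p-1)$ and are tall: at each point, the columns of the normal vectors span at most $n-p$ dimensions. Tallness is automatic for $n\ge p^3$, and for constraints on $X^\top X$ it holds when $n\ge2p$. Each tangent space of such a manifold either belongs to one of four explicit families, where one polar factor of size at most $2p$ gives the step, or requires an eigenvalue problem of size greater than $2^p/(64p^3)$ for almost every input. We then find all connected manifolds in this class that have a closed form at every point. The compact ones are scaled and translated Stiefel manifolds. In particular, for $p\ge26$ and $n\ge2p$, no finite number of SVDs of size at most $2^p/(64p^3)$ computes the step at full-rank points of the spectral sphere, the Frobenius sphere, the oblique manifold or the diagonal-Gram manifold.
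\end{abstract}

\section{Introduction}

Muon~\cite{muon} moves a weight matrix in the direction of steepest descent for the spectral norm. Given a gradient or momentum matrix $M\in\R^{n\times p}$, it minimizes $\langle M,B\rangle$ over $\|B\|_2\le1$. A minimizer is $-\msign(M)$, where $\msign$ denotes the polar factor. When the weights are kept on a manifold $\cM$, the step at $X\in\cM$ must also lie in $T=T_X\cM$. This gives the \emph{manifold Muon problem}
\begin{equation}\label{eq:mmp}
\min\,\langle M,B\rangle\quad\text{subject to}\quad\|B\|_2\le1,\quad B\in T.
\end{equation}
It is usually solved by an inner iteration that spends one polar factor per step. Solonko, Molozhavenko and Rakhuba~\cite{skewon} removed this iteration on the Stiefel manifold $\St(n,p)=\{X: X^\top X=I_p\}$ by proving that
\[
B=-\msign\big(\skw(MX^\top)\big)X
\]
is optimal. Earlier work had missed this formula, so one may hope that other manifolds have similar ones.

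We show that the Stiefel manifold is exceptional within a broad class, which is defined without any symmetry or block structure. Call a subspace $T\subset\R^{n\times p}$ \emph{tall} if the columns of all matrices in $T^\perp$ together span at most $n-p$ dimensions.

\begin{assumption}\label{ass}
We have $p\ge26$, the subspace $T$ is tall, and its codimension $c$ is less than $p(p-1)$.
\end{assumption}

The codimension bound is almost twice the codimension $p(p+1)/2$ of $\St(n,p)$. Given this bound, tallness is automatic for $n\ge p^3$, because the columns in question span at most $cp$ dimensions. For constraints on $X^\top X$, the normal vectors have the form $X\Lambda$, and $n\ge2p$ suffices. Put
\[
k_p=\lfloor 2^p/(64p^3)\rfloor .
\]
We have $k_p\ge2p$ for $p\ge26$, and, for example, $k_{64}=2^{40}$.

Under Assumption~\ref{ass} we obtain the following results.
\begin{itemize}
\item We list four families of subspaces on which one polar factor of size at most $2p$ solves~\eqref{eq:mmp}. On every other subspace, arithmetic, radicals and eigenvalue problems of size at most $k_p$ fail for almost every $M$ (Theorem~\ref{thm:main}, Sections~\ref{sec:standard}--\ref{sec:class}).
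\item We determine all connected manifolds whose tangent spaces lie in these families. They are pieces of affine spaces, of cylinders over a Stiefel manifold, or of cylinders over the cone of scaled orthonormal frames. Only Stiefel manifolds are compact (Section~\ref{sec:rigid}).
\item We decide the question at full-rank points for every smooth constraint on $X^\top X$ with $n\ge2p$. This covers several manifolds used in language-model training (Section~\ref{sec:examples}).
\end{itemize}
The lower bounds concern exact formulas. They do not restrict approximate solvers.

\subsection{Related Work}

Bernstein~\cite{bernstein} treated~\eqref{eq:mmp} on the Stiefel manifold by dual ascent. Inner solvers are also used on the spectral sphere~\cite{sso}, on the Frobenius sphere~\cite{an}, and under constraints on the Gram matrix~\cite{keigwin,yoshihara}. Other methods change the subproblem~\cite{imuon,yang}. Li et al.~\cite{imuon} give sufficient conditions on a subspace for a closed form, and describe the lack of one as a main obstacle on most manifolds. The closest work is~\cite{skewon}, which overcame this obstacle in one case. We know of no published converse to it.

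The formula of~\cite{skewon} rests on norm-preserving completion~\cite{dkw}, which in the symmetric case goes back to Krein~\cite{krein}. Such completions were used earlier in the geometry of isometries~\cite{arv}. Our positive formulas are short consequences of this idea.

Bajaj~\cite{bajaj} used Galois theory to rule out exact formulas in optimization. Nie, Ranestad and Sturmfels~\cite{nrs} studied the algebraic degree of generic semidefinite programs. Our model of computation combines the radical and root computation trees of Bannister et al.~\cite{bannister}. These works treat generic or specially chosen instances, whereas a classification must handle every subspace in its class. For this we use bounds on the orders of primitive groups~\cite{bcp,maroti}, elementary facts about hyperbolic polynomials~\cite{garding}, and a theorem of Motzkin and Taussky~\cite{mt}. The passage from tangent spaces to manifolds uses the classical method of moving frames.

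\subsection{Notation}

We use $\langle A,B\rangle=\tr(A^\top B)$, the spectral norm $\|\cdot\|_2$ and the nuclear norm $\|\cdot\|_*$. The symmetric, traceless symmetric and skew-symmetric $p\times p$ matrices form the spaces $\mathbb S^p$, $\mathbb S^p_0$ and $\mathcal A^p$. The symmetric and skew-symmetric parts of $A$ are $\sym(A)$ and $\skw(A)$. The matrix $\msign(A)$ is obtained from $A$ by replacing its nonzero singular values with $1$. This operation preserves symmetry, skew-symmetry and the column space $\col A$.

For a subspace $F\subset\R^n$, the matrices with columns in $F$ form the space $F\otimes\R^p$. We write $\cN=T^\perp$. The symmetric and alternating groups are $\mathrm{Sym}(m)$ and $\mathrm{Alt}(m)$. A \emph{section} of a group is a quotient of a subgroup.

\section{Standard subspaces and closed forms}\label{sec:standard}

We first describe the subspaces that have a closed form, and then state the converse.

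\begin{definition}
A subspace is \emph{standard} if it is $F\otimes\R^p$ (the \emph{free} type) or
\[
T=(F\otimes\R^p)\oplus U\cS,\qquad U\in\St(n,p),\quad \col U\perp F,
\]
where $\cS$ is $\mathcal A^p$ (\emph{Stiefel} type), $\mathcal A^p\oplus\R I$ (\emph{conic} type) or $\mathbb S^p$ (\emph{symmetric} type). We put $V=F$ in the free type and $V=F\oplus\col U$ otherwise.
\end{definition}

\begin{proposition}\label{prop:formulas}
Let $T$ be standard and let $\hat M$ be the orthogonal projection of $M$ onto $V\otimes\R^p$. A solution of~\eqref{eq:mmp} is
\[
\begin{array}{ll}
-\msign(\hat M)&\text{in the free type},\\[2pt]
B_0=-\msign(\skw(\hat MU^\top))\,U&\text{in the Stiefel type},\\[2pt]
(\nu B_0-\tau U)/\sqrt{\nu^2+\tau^2}&\text{in the conic type},\\[2pt]
-\msign(\sym(\hat MU^\top))\,U&\text{in the symmetric type}.
\end{array}
\]
Here $\nu=\|\skw(\hat MU^\top)\|_*$ and $\tau=\langle M,U\rangle$. If $\nu=\tau=0$, the third expression is read as $0$.
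\end{proposition}

\begin{proof}
We may assume $V=\R^n$. The free type is ordinary Muon. The Stiefel type is the result of~\cite{skewon}, with optimal value $-\nu$.

In the conic type write $B=sU+B'$ with $U^\top B'$ skew-symmetric. Then $B^\top B=s^2I+B'^\top B'$, so the constraint reads $s^2+\|B'\|_2^2\le1$. The objective is at least $s\tau-\nu\|B'\|_2\ge-\sqrt{\nu^2+\tau^2}$, and the stated matrix attains this value.

For the symmetric type we follow~\cite{skewon}. In an orthonormal basis that starts with the columns of $U$, an element of $T$ is $B=\left[\begin{smallmatrix}A\\S\end{smallmatrix}\right]$ with $A=A^\top$. By~\cite{dkw,krein}, some completion $\left[\begin{smallmatrix}A&S^\top\\S&*\end{smallmatrix}\right]$ has norm $\|B\|_2$. Its symmetric part $Y$ satisfies $YU=B$. Hence the feasible set is $\{YU:Y=Y^\top,\ \|Y\|_2\le1\}$, and it remains to minimize $\langle\sym(MU^\top),Y\rangle$.
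\end{proof}

After a QR decomposition of $[U\ \hat M]$, each formula needs one polar factor of a matrix whose smaller dimension is at most $2p$. For the converse we allow much more.

\begin{definition}
A \emph{$k$-tower} over a field is a finite chain of extensions, each of degree at most $k$ or generated by a radical of any index. A subspace $T$ \emph{admits a formula of order $k$} if, for some countable field $\Bbbk\subset\C$, the following holds on a set of matrices $M$ that is not Lebesgue-null: some solution of~\eqref{eq:mmp} has all its entries in a $k$-tower over the field $\Bbbk(M)$ generated by the entries of $M$.
\end{definition}

This covers every program with countably many constants that uses arithmetic, comparisons, radicals and roots of polynomials of degree at most $k$. Such a program can solve linear systems and compute QR decompositions of any size. It can compute eigenvalue, singular value and polar decompositions of matrices whose smaller dimension is at most $k$. It may depend on $X$ and $T$ arbitrarily, and its running time need only be finite.

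\begin{theorem}[Dichotomy]\label{thm:main}
Under Assumption~\ref{ass}, the following are equivalent:
\begin{enumerate}
\item $T$ is standard;
\item $T$ admits a formula of order $2p$;
\item $T$ admits a formula of order $k_p$.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:formulas} gives $1\Rightarrow2\Rightarrow3$. The next two sections prove $3\Rightarrow1$, and Assumption~\ref{ass} is in force in both.

\section{Galois obstruction}\label{sec:galois}

We attach a polynomial $D$ to $T$ and show that a formula of order $k_p$ restricts its real zeros.

Since $T$ is tall, an orthogonal change of basis in $\R^n$ gives
\[
T=\left\{\begin{bmatrix}A\\S\end{bmatrix}:A\in T_1,\ S\in\R^{p\times p}\right\},\qquad T_1\subset\R^{q\times p},\quad q=n-p.
\]
We identify $\cN$ with the orthogonal complement of $T_1$ in $\R^{q\times p}$. Let $\cP$ be the orthogonal projection onto $T_1$. For $H\in\mathbb S^p$ define
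\[
L(H):T_1\to T_1,\quad L(H)A=\cP(AH),\qquad D(H)=\det L(H).
\]
The operator $L(H)$ is self-adjoint, it is positive definite when $H$ is, and $L(I)$ is the identity.

We extend these maps to complex matrices, without conjugation. Let $\cX$ and $\cY$ be two copies of the complexification of $T_1\times\mathbb S^p$, and put
\[
\Phi:\cX\to\cY,\qquad\Phi(A,H)=\big(L(H)A,\ H(I-A^\top A)H\big).
\]
The optimality conditions of~\eqref{eq:mmp} amount to inverting $\Phi$. Its derivative at $(0,H)$ is
\begin{equation}\label{eq:der}
(\dot A,\dot H)\mapsto\big(L(H)\dot A,\ H\dot H+\dot HH\big).
\end{equation}
This is invertible at $H=I$. Hence $\Phi$ makes the field of rational functions $K=\C(\cX)$ a finite extension of $K_0=\C(\cY)$. Let $\mathfrak G$ be the Galois group of its normal closure.

\begin{proposition}\label{prop:reduction}
We have $[K:K_0]\le2^{2p^2}$. If $T$ admits a formula of order $k\ge4$, then $\mathfrak G$ has no section $\mathrm{Alt}(m)$ with $m>k$.
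\end{proposition}

\begin{proof}
See Section~\ref{app:reduction}.
\end{proof}

We use the following result, which relies on the classification of finite simple groups.

\begin{proposition}[Mar\'oti {\cite[Theorem 1.1]{maroti}}]\label{prop:maroti}
A primitive permutation group $\mathfrak P$ of degree $d$ satisfies one of the following:
\begin{enumerate}
\item $\mathrm{Alt}(m)^r\le\mathfrak P\le\mathrm{Sym}(m)\wr\mathrm{Sym}(r)$, acting on $r$-tuples of $\ell$-subsets, with $d=\binom m\ell^r$;
\item $\mathfrak P$ is one of the Mathieu groups $M_{11},M_{12},M_{23},M_{24}$;
\item $|\mathfrak P|<d^{\,1+\log_2d}$.
\end{enumerate}
\end{proposition}

Suppose that $2\le d\le2^{2p^2}$ and that $\mathfrak P$ has no section $\mathrm{Alt}(m)$ with $m>k_p$. In the first case $r\le2p^2$ and $m\le k_p$. In the second $|\mathfrak P|<2^{28}$. So in all three cases
\begin{equation}\label{eq:order}
\log_2|\mathfrak P|\le4p^4+2p^2k_p\log_2k_p<2^{p-5}+2^{p-5}=2^{p-4}.
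\end{equation}
Here we used $4p^4\le2^{p-5}$ for $p\ge26$.

Let $\cU$ be the set of complex symmetric matrices with distinct nonzero eigenvalues, and let $\Omega=\{\pm1\}^p$ with identity $\mathbf 1$. If $H=\sum_ih_iu_iu_i^\top$ is a spectral decomposition and $H^2\in\cU$, then the square roots of $H^2$ are the matrices
\[
H^\varepsilon=\sum_i\varepsilon_ih_iu_iu_i^\top,\qquad\varepsilon\in\Omega.
\]
Over $\cU$, squaring is an unramified covering. Put
\[
E(H)=\{\varepsilon\in\Omega:D(H^\varepsilon)=0\},\qquad\cZ=\{H^2\in\cU:D(H)=0\}.
\]
The set $\cZ$ is a hypersurface in $\cU$, possibly empty. By~\eqref{eq:der}, $\Phi$ is locally invertible at $(0,H^\varepsilon)$ for each $\varepsilon\notin E(H)$.

\begin{theorem}[Obstruction]\label{thm:obstruction}
Suppose that $T$ admits a formula of order $k_p$. If $H_0$ is real symmetric, $H_0^2\in\cU$, $D(H_0)=0$ and $|E(H_0)|\le8$, then $\tr H_0=0$.
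\end{theorem}

The proof finds a quotient of $\cX$ that still distinguishes the square roots up to a common sign, but on which a few branches of $\Phi^{-1}$ determine many others. This quotient cannot ramify at $H_0$. A kernel vector of $L(H_0)$ then forces it to identify two square roots.

\begin{proof}
Put $C_0=H_0^2$. Choose a small ball $\cO\subset\cY$ about $(0,C_0)$, with slice $\cO_0=\{C:(0,C)\in\cO\}\subset\cU$. Let $H^\varepsilon(C)$ be the holomorphic square root on $\cO_0$ with value $H_0^\varepsilon$ at $C_0$. We take $\cO$ so small that, for each $\varepsilon\notin E(H_0)$, the local inverse of $\Phi$ through $(0,H_0^\varepsilon)$ is defined on $\cO$.

Fix $C_1\in\cO_0\setminus\cZ$. For each $\varepsilon\in\Omega$, composition with the local inverse through $(0,H^\varepsilon(C_1))$ gives a $K_0$-embedding $\iota_\varepsilon$ of $K$ into the field of meromorphic germs at $(0,C_1)$.

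\emph{Step 1: monodromy.}
Loops in $\cU$ act on the square roots by all signed permutations. It suffices to check this at a diagonal base point. Moving one eigenvalue around $0$ changes one sign. Exchanging two diagonal entries along a path, and then rotating their coordinate plane by $\pi/2$, exchanges two indices, up to signs.

Every loop based at $C_1$ can be perturbed to avoid $\cZ$. All local inverses then continue along it, and continuation preserves algebraic relations. So each signed permutation of the embeddings $\iota_\varepsilon$ is induced by an automorphism of the compositum of the fields $\iota_\varepsilon(K)$.

\emph{Step 2: a primitive extension.}
Choose a maximal chain of fields $K_0\subset K_1\subset\dots\subset K$. By Step~1, the equivalence relation ``$\iota_\varepsilon=\iota_{\varepsilon'}$ on $K_j$'' is invariant under signed permutations. Its classes are therefore the cosets of a permutation-invariant subgroup $\Omega_j\le\Omega$. These subgroups decrease from $\Omega$ to $\{\mathbf 1\}$.

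If a permutation-invariant subgroup contains a nonconstant vector, multiplying it by its image under a suitable transposition gives a vector with exactly two minus signs. The subgroup then contains the group $\Omega_+$ of all vectors with an even number of minus signs. Let $j$ be the first index with $\Omega_j\subset\{\pm\mathbf 1\}$, and put $K'=K_j$ and $K''=K_{j-1}$. Then
\begin{equation}\label{eq:separate}
\iota_\varepsilon=\iota_{\mathbf 1}\text{ on }K'\quad\Longrightarrow\quad\varepsilon=\pm\mathbf 1,
\end{equation}
while all $\iota_\varepsilon$ with $\varepsilon\in\Omega_+$ agree on $K''$.

The extension $K'/K''$ has no intermediate field, so the Galois group $\mathfrak P$ of its normal closure is primitive. It is a section of $\mathfrak G$, and~\eqref{eq:order} applies by Proposition~\ref{prop:reduction}. The fields $\iota_\varepsilon(K')$, $\varepsilon\in\Omega_+$, generate an extension of $\iota_{\mathbf 1}(K'')$ of degree at most $|\mathfrak P|$. Adjoin them one at a time, skipping those already included. Each step at least doubles the degree. Hence the fields indexed by some $J\subset\Omega_+$ with $|J|<2^{p-4}$ already generate this extension.

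By Step~1, every translate $\delta J$ with $\delta\in\Omega_+$ has the same property. At most $8|J|<|\Omega_+|$ choices of $\delta$ make $\delta J$ meet $E(H_0)$. We may therefore assume that $J\cap E(H_0)=\varnothing$. It follows that \emph{every germ in $\iota_{\mathbf 1}(K')$ extends meromorphically to $\cO$}.

\emph{Step 3: the quotient is unramified.}
Let $\cY'$ be the normal affine variety whose coordinate ring is the integral closure of $\C[\cY]$ in $K'$. Since $\C[\cX]$ is integrally closed, it contains $\C[\cY']$. Thus $\Phi$ factors into polynomial maps
\[
\cX\xrightarrow{\ \psi\ }\cY'\xrightarrow{\ \pi\ }\cY.
\]
For $f\in\C[\cY']$, the meromorphic extension of $\iota_{\mathbf 1}(f)$ to $\cO$ satisfies a monic equation with polynomial coefficients, so it is holomorphic. These functions define a holomorphic map $\xi:\cO\to\cY'$ with $\pi\circ\xi=\mathrm{id}$. By the identity theorem,
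\begin{equation}\label{eq:slice}
\xi(0,C)=\psi\big(0,H^{\mathbf 1}(C)\big),\qquad C\in\cO_0.
\end{equation}
Put $z_0=\psi(0,H_0)$. The set $\xi(\cO)=\{z\in\pi^{-1}(\cO):\xi(\pi(z))=z\}$ is analytic and has full dimension at $z_0$. A normal complex variety is analytically irreducible at every point~\cite[Ch.~III, \S9]{mumford}. Hence $\xi(\cO)$ is a neighbourhood of $z_0$, and
\begin{equation}\label{eq:local}
\psi=\xi\circ\Phi\quad\text{near every point of }\psi^{-1}(z_0).
\end{equation}

Suppose that $\psi(0,H_0^\varepsilon)=z_0$. Take $C\in\cO_0\setminus\cZ$ close to $C_0$. By~\eqref{eq:local}, the local inverses through $(0,H^\varepsilon(C))$ and $(0,H^{\mathbf 1}(C))$ both give $\xi$ when composed with $\psi$. Continuing this equality to $C_1$ within the connected set $\cO_0\setminus\cZ$ shows that $\iota_\varepsilon=\iota_{\mathbf 1}$ on $K'$. With~\eqref{eq:separate}, we obtain
\begin{equation}\label{eq:point}
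\psi(0,H_0^\varepsilon)=\psi(0,H_0)\quad\Longrightarrow\quad\varepsilon=\pm\mathbf 1.
\end{equation}

\emph{Step 4: a line of critical points.}
Choose a real $A_0\in\ker L(H_0)$ with $\|A_0\|_2=1$. Then
\[
\Phi(tA_0,H_0)=(0,C(t)),\qquad C(t)=H_0(I-t^2A_0^\top A_0)H_0.
\]
By Rellich's theorem~\cite[Ch.~II, \S6]{kato}, this real symmetric family has eigenvalues $c_i(t)$ and orthonormal eigenvectors $u_i(t)$ that are analytic near $[0,1]$. For small $t$, equations~\eqref{eq:slice} and~\eqref{eq:local} give
\begin{equation}\label{eq:line}
\psi(tA_0,H_0)=\psi\Big(0,\ \sum_ih_i(t)u_i(t)u_i(t)^\top\Big),\qquad h_i(t)^2=c_i(t),
\end{equation}
where the sum equals $H_0$ at $t=0$.

Let $r\ge1$ be the multiplicity of the singular value $1$ of $A_0$. All $c_i$ are positive on $[0,1)$. The matrix $C(1)$ has corank $r$, and $\det C(t)$ vanishes to order $r$ at $t=1$. So exactly $r$ of the $c_i$ vanish at $1$, each to first order.

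Continue~\eqref{eq:line} along the real segment, around a small circle centred at $1$, and back to $0$. The left side is polynomial in $t$ and does not change. On the right, exactly $r$ of the $h_i$ change sign. By~\eqref{eq:point}, $r=p$. Thus $A_0^\top A_0=I$, and
\[
\tr H_0=\tr(A_0H_0A_0^\top)=\langle L(H_0)A_0,A_0\rangle=0.\qedhere
\]
\end{proof}

\section{Classification of tangent spaces}\label{sec:class}

We now use Theorem~\ref{thm:obstruction} to factor $D$, and recover $T$ from the factorization.

\begin{proposition}\label{prop:factor}
If $T$ admits a formula of order $k_p$, then there are integers $a,e\ge0$ and $b\in\{0,1\}$ such that, in terms of the eigenvalues $h_i$ of $H$,
\begin{equation}\label{eq:factor}
D(H)=\prod_ih_i^{\,a}\ \prod_{i<j}\Big(\frac{h_i+h_j}2\Big)^{b}\ \Big(\frac{\tr H}p\Big)^{e}.
\end{equation}
\end{proposition}

\begin{proof}
Right multiplication by $H$ on $\R^{q\times p}=T_1\oplus\cN$ has determinant $(\det H)^q$. Jacobi's identity for complementary minors gives $D(H)=(\det H)^qD_\cN(H^{-1})$. Here $D_\cN$ is defined like $D$ with $\cN$ in place of $T_1$, and has degree $c$. Factoring in the ring of Laurent polynomials, we find:
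\begin{equation}\label{eq:count}
D(\diag h)\text{ has at most $c$ non-monomial irreducible factors, counted with multiplicity.}
\end{equation}

The polynomials $\det H$ and $\prod_{i<j}(h_i+h_j)$ are irreducible in the entries of $H$. Indeed, the connected group $SO(p)$ fixes each of their irreducible factors, normalized at $I$, so each factor is a symmetric polynomial in the eigenvalues. By~\eqref{eq:count} and $c<p(p-1)$, the second polynomial divides $D$ at most once.

Suppose that $D$ has an irreducible factor $f$ other than these two and $\tr H$. It is homogeneous, and we normalize it by $f(I)=1$. For real $H$, the polynomial $f(H-tI)$ divides the characteristic polynomial of $L(H)$, so all its roots are real. Hence $f$ has real coefficients, and every real line $H-tI$ meets $R=\{f=0\}$ in a real point. It follows that the real points are Zariski dense in $R$, and that $R$ contains matrices with distinct eigenvalues.

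Call a real $H\in R$ \emph{regular} if $\tr H\ne0$, $H^2\in\cU$, and $H^2$ is a smooth point of $\cZ$. Each condition holds on a nonempty Zariski-open subset of $R$, so regular points exist. For a regular $H=\sum_ih_iu_iu_i^\top$ put
\[
\mathcal I(H)=\{i:\nabla f(H)u_i\ne0\}.
\]
Choose a regular $H_0$ for which $s=|\mathcal I(H_0)|$ is maximal, and write $\mathcal I=\mathcal I(H_0)$.

\emph{Step 1: $|E(H_0)|\le2^{p-s+1}$.}
Let $\varepsilon\in E(H_0)$. Near $H_0^\varepsilon$, the hypersurface $\{D=0\}$ lies in the preimage of $\cZ$ under squaring. That preimage is a smooth hypersurface, so the two coincide. For $\varepsilon=\mathbf 1$ the same holds for $R$, and thus $\nabla f(H_0)\ne0$. Define the real symmetric matrix $Y$ by $H_0Y+YH_0=\nabla f(H_0)$. It is normal to $\cZ$ at $H_0^2$, so
\[
N_\varepsilon=H_0^\varepsilon Y+YH_0^\varepsilon
\]
is normal to $\{D=0\}$ at $H_0^\varepsilon$.

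We claim that $N_\varepsilon$ is semidefinite. Let $m$ be the corank of $L(H_0^\varepsilon)$. Then $D$ vanishes to order at least $m$ at $H_0^\varepsilon$. If $S$ is positive definite, so is $L(S)$, and $D(H_0^\varepsilon+tS)$ vanishes to order exactly $m$ at $t=0$. The lowest Taylor term of $D$ therefore does not vanish at $S$. By smoothness of the zero set, this term is a multiple of a power of $\langle N_\varepsilon,\cdot\rangle$. Hence $\langle N_\varepsilon,S\rangle\ne0$ for all positive definite $S$, which proves the claim.

In the eigenbasis of $H_0$ we have $(N_\varepsilon)_{ii}=\varepsilon_i(N_{\mathbf 1})_{ii}$. Since $N_{\mathbf 1}$ is semidefinite, its diagonal entries with $i\in\mathcal I$ are nonzero and have one sign. Since $N_\varepsilon$ is also semidefinite, $\varepsilon$ is constant on $\mathcal I$. This gives the bound.

\emph{Step 2: $s\ge p-2$.}
Suppose that some index $i$ is not in $\mathcal I$. By maximality, $\mathcal I(H)=\mathcal I$ on the real hypersurface $R$ near $H_0$. Use the local coordinates $H=Q\diag(h)Q^\top$ with $Q\in SO(p)$. The left-invariant vector field that rotates columns $i$ and $j$ of $Q$ moves $H$ in the direction $u_iu_j^\top+u_ju_i^\top$. It is tangent to $R$, because $\nabla f(H)u_i=0$.

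As $j$ varies, these fields generate $\mathfrak{so}(p)$ under brackets. So all left-invariant fields are tangent to $R$ near $H_0$. By analyticity and Zariski density, $R$ is invariant under conjugation by $SO(p)$. As $f(I)=1$, so is $f$. Thus $f(H)=f_0(h)$ for a symmetric polynomial $f_0$, and $\nabla f=Q\diag(\nabla f_0)Q^\top$.

Exactly one irreducible factor $g$ of $f_0$ vanishes at the eigenvalue vector of $H_0$, and its nearby real zeros are Zariski dense in $\{g=0\}$. For $j\notin\mathcal I$, the derivative $\partial_jg$ vanishes at these zeros. It is then divisible by $g$, and so is zero. For $j\in\mathcal I$ it is nonzero. Hence $g$ involves exactly $s$ variables. It is homogeneous, and it is not a monomial because $\det H_0\ne0$. In particular $s\ge2$.

Every polynomial obtained from $g$ by permuting the variables divides $D(\diag h)$. If $3\le s\le p-3$, this gives at least $\binom p3\ge p(p-1)$ non-proportional factors. If $s=2$, then $g$ is proportional to $h_j+\gamma h_l$, where $\gamma\ne0,\pm1$ because $H_0^2\in\cU$. This gives $p(p-1)$ non-proportional factors. Both cases contradict~\eqref{eq:count}.

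The two steps give $|E(H_0)|\le8$. Theorem~\ref{thm:obstruction} then yields $\tr H_0=0$, contrary to regularity. So $f$ does not exist, and $D(I)=1$ fixes the constant in~\eqref{eq:factor}.
\end{proof}

The following observation is used several times.

\begin{lemma}\label{lem:scalar}
Let $Z\in\R^{p\times p}$, $p\ge3$ and $\kappa=\pm1$. If $Z(vw^\top+\kappa wv^\top)$ is symmetric or skew-symmetric for all orthonormal $v,w$, then $Z$ is scalar.
\end{lemma}

\begin{proof}
The column space $Z\spn(v,w)$ of this product equals its row space, which lies in $\spn(v,w)$. So $Z$ preserves every plane, and hence every line.
\end{proof}

\begin{proposition}\label{prop:structure}
If~\eqref{eq:factor} holds with $b\in\{0,1\}$, then $T$ is standard.
\end{proposition}

\begin{proof}
Fix an orthonormal basis $u_1,\dots,u_p$ of $\R^p$. Applying~\eqref{eq:factor} to $H-tI$ shows that the eigenvalues of $L(\sum_ih_iu_iu_i^\top)$ are the linear forms $h_i$, $(h_i+h_j)/2$ and $\sum_ih_i/p$, with multiplicities $a$, $b$ and $e$. The Motzkin--Taussky theorem~\cite{mt} states that two Hermitian matrices commute if the eigenvalues of their linear combinations are linear forms in the coefficients. So the operators $L(u_iu_i^\top)$ have a joint orthonormal eigenbasis $(A_\alpha)$, labelled by these forms. Since
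\[
\langle L(u_iu_i^\top)A,A'\rangle=\langle Au_i,A'u_i\rangle,
\]
the vectors $A_\alpha u_i$ are pairwise orthogonal for each fixed $i$. Moreover, $\|A_\alpha u_i\|^2$ is the coefficient of $h_i$ in the form labelling $A_\alpha$.

Let $\mathcal C$ be the joint eigenspace of the form $\sum_ih_i/p$. It is the $1/p$-eigenspace of each single operator $L(u_iu_i^\top)$. Any two unit vectors have a common orthogonal unit vector, so $\mathcal C$ does not depend on the basis. Hence $L(H)Z=(\tr H/p)Z$ for all $H$ and all $Z\in\mathcal C$, that is,
\begin{equation}\label{eq:conformal}
\sym(Z^\top A)=\frac{\langle Z,A\rangle}p\,I,\qquad Z\in\mathcal C,\ A\in T_1.
\end{equation}

Let $T_2$ be the orthogonal complement of $\mathcal C$ in $T_1$, and let $\cP_2$ be the orthogonal projection onto $T_2$. Summing over any orthonormal basis of $T_2$, put
\[
P(v,w)=\sum_\alpha(A_\alpha v)(A_\alpha w)^\top,\qquad\text{so that}\qquad\cP_2(xw^\top)v=P(v,w)x.
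\]
For orthonormal $v,w$ we may take $u_1=v$ and $u_2=w$. Then only the form $(h_1+h_2)/2$ contributes to the sum. Recall also that a bilinear map vanishing on orthogonal pairs is a constant multiple of $\langle v,w\rangle$.

\emph{The case $b=0$.} Here $P(v,w)=\langle v,w\rangle Q$, so $\cP_2(A)=QA$. Thus $T_2=F_0\otimes\R^p$ for a subspace $F_0\subset\R^q$.

\emph{The case $b=1$.} Now $P(v,w)$ has rank one and norm $1/2$ for orthonormal $v,w$. Fix $v=u_1$. The matrices $P(v,u_j)$, $j\ge2$, have orthogonal column spaces, and all their linear combinations have rank at most one. So they share a row space, and
\[
P(v,w)=\tfrac12(U_vw)\,y_v^\top\qquad(w\perp v)
\]
for a unit vector $y_v$ and a linear isometry $U_v:v^\perp\to\R^q$. Since $P(w,v)=P(v,w)^\top$, we have $U_vw=\pm y_w$ for unit $w\perp v$.

Thus $U_v$ and $U_{v'}$ agree up to sign at each vector of their common domain. The sign is uniform, because a vector space is not the union of two proper subspaces. After a change of sign, $U_{e_1}$ and $U_{e_2}$ extend to one linear map $U:\R^p\to\R^q$. If $v\notin\spn(e_1,e_2)$, the subspaces $v^\perp\cap e_1^\perp$ and $v^\perp\cap e_2^\perp$ span $v^\perp$ and meet nontrivially. Hence $U_v=\pm U$ on $v^\perp$. Every unit vector $w$ is orthogonal to such a $v$, so $y_w=\pm Uw$ and $U^\top U=I$.

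It follows that $P(v,w)=\frac\kappa2Uwv^\top U^\top$ on orthonormal pairs, where $\kappa=\pm1$ is constant by connectedness. On general pairs the two sides differ by $\langle v,w\rangle Q$ with $Q$ symmetric. Therefore
\[
\cP_2(A)=QA+\tfrac\kappa2UA^\top U.
\]
The identity $\cP_2^2=\cP_2$ reads
\[
\big(Q^2-Q+\tfrac14UU^\top\big)A=\tfrac\kappa2\big(UA^\top U-QUA^\top U-UA^\top QU\big).
\]
Take $A=xw^\top$ with $w\notin\spn(U^\top x,U^\top Qx)$. Comparing row spaces shows that both sides vanish. So $(Q-\frac12I)^2=\frac14(I-UU^\top)$. Hence $Q-\frac12UU^\top$ is the orthogonal projector onto a subspace $F_0\perp\col U$, and
\[
T_2=(F_0\otimes\R^p)\oplus U\cS_\kappa,\qquad\cS_\kappa=\{\Theta\in\R^{p\times p}:\Theta^\top=\kappa\Theta\}.
\]

\emph{The space $\mathcal C$.} We treat both cases together, omitting $U$ if $b=0$. Let $W$ be the orthogonal complement of $F_0\oplus\col U$ in $\R^q$, and let $Z\in\mathcal C$. Taking $A=xw^\top$ with $x\in F_0$ in~\eqref{eq:conformal} gives $Z^\top x=0$. So $Z=UZ_1+Z_2$ with $Z_2\in W\otimes\R^p$. Taking $A\in U\cS_\kappa$ and using Lemma~\ref{lem:scalar} shows that $Z_1$ is scalar, and that $Z_1=0$ if $\kappa=1$. Taking $A=Z$ then shows that $Z_2^\top Z_2$ is scalar.

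The matrices $Z_2$ form a linear space, which is the projection of $T_1$ onto $W\otimes\R^p$. Its nonzero elements are injective, so its dimension is at most $\dim W$. If it is nonzero, then $\dim W\ge p$ and
\[
c\ge p\dim W-\dim W\ge p(p-1),
\]
which is excluded. So either $\mathcal C=0$, or $b=1$, $\kappa=-1$ and $\mathcal C=\R U$. Adding the last $p$ coordinate directions to $F_0$ shows that $T$ is standard.
\end{proof}

Propositions~\ref{prop:factor} and~\ref{prop:structure} complete the proof of Theorem~\ref{thm:main}.

\section{Rigidity of the Stiefel manifold}\label{sec:rigid}

Theorem~\ref{thm:main} leaves $F$ and $U$ free to vary from point to point. We show that along a manifold they can do so in very few ways.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\cM\subset\R^{n\times p}$ be a connected smooth embedded submanifold whose tangent spaces satisfy Assumption~\ref{ass}. Then $T_X\cM$ admits a formula of order $k_p$ for a dense set of $X\in\cM$ if and only if $\cM$ is an open subset of one of the following:
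\begin{enumerate}
\item an affine space $X_0+T$ with $T$ standard;
\item $\{X_0+Z:Z\in V\otimes\R^p,\ Z^\top\Pi Z=r^2I\}$ for a fixed $r>0$;
\item $\{X_0+Z:Z\in V\otimes\R^p,\ Z^\top\Pi Z=r^2I\text{ for some }r>0\}$.
\end{enumerate}
Here $V\subset\R^n$ is a subspace, and $\Pi$ is the orthogonal projector onto a subspace of $V$ of dimension at least $p$. On these manifolds Proposition~\ref{prop:formulas} gives the step at every point.
\end{theorem}

We need two facts from linear algebra. For a standard $T$, put $T'=(F\otimes\R^p)\oplus U\mathcal A^p$ in the conic type and $T'=T$ otherwise. Put $\kappa=1$ in the symmetric type and $\kappa=-1$ in the Stiefel and conic types.

\begin{proposition}\label{prop:linear}
Let $T$ be standard and $p\ge5$.
\begin{enumerate}
\item Let $\eta$ be a linear map from $T'$, or from $T$, to $\R^n$. If $\eta(B)^\top B'=\eta(B')^\top B$ for all $B,B'$ in its domain, then all values of $\eta$ are orthogonal to $V$.
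\item Suppose that $V=\R^n$ and that $T$ is not of the free type. Let $\cK:T\to\R^{n\times p}$ be linear, with
\begin{equation}\label{eq:second}
U^\top\cK(B)\in\mathcal A^p,\qquad\cK(B)^\top B'-\cK(B')^\top B\in\cS\qquad(B,B'\in T).
\end{equation}
Then there is a unique matrix $G$ with $\cK(B)=GB$ on $T'$. It satisfies $G^\top=-\kappa G$ and $GU=\mu U$ for some $\mu\in\R$. In the conic type, $\cK(U)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Section~\ref{app:linear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
The tangent spaces of the second and third models are of the Stiefel and conic types, with $U=\Pi Z/r$. This proves sufficiency.

For necessity, note that the standard subspaces form finitely many compact orbits of $O(n)$. By Theorem~\ref{thm:main}, density and connectedness, all tangent spaces of $\cM$ lie in one orbit. Locally we can therefore choose $F$ and $U$ as smooth functions of $X$.

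\emph{Step 1: $V$ is constant.}
Let $w(X)$ be a smooth local section of $V(X)^\perp$. Then $w^\top dX=0$ on $\cM$, so $dw^\top\wedge dX=0$. By Proposition~\ref{prop:linear}(1), $dw$ takes values in $V^\perp$. Hence $V$ is constant, and $\cM$ lies in a translate of $V\otimes\R^p$. This settles the free type. In the other types we may assume $V=\R^n$.

\emph{Step 2: the derivative of $U$.}
For each constant $\Lambda\in\cS^\perp$ we have $\langle U\Lambda,dX\rangle=0$. Taking exterior derivatives of this identity and of $U^\top U=I$ shows that $\cK=dU$ satisfies~\eqref{eq:second}. In the conic type, let $\sigma(B)$ be the coefficient of $U$ in the decomposition $T=T'\oplus\R U$. In the other types put $\sigma=0$. Proposition~\ref{prop:linear}(2) gives smooth functions $G$ and $\mu$ with
\begin{equation}\label{eq:dU}
dU=G\,dX-\mu\sigma U,\qquad GU=\mu U,\qquad G^\top=-\kappa G.
\end{equation}

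\emph{Step 3: integration.}
Put $\Gamma=dG+\mu\sigma G$ and $\omega=d(\mu\sigma)$. The exterior derivative of the first equation in~\eqref{eq:dU} is
\[
\Gamma(B)B'-\Gamma(B')B=\omega(B,B')\,U.
\]
If $B,B'\in T'$ have rank at most two, the left side has rank at most four, so $\omega(B,B')=0$. Such matrices span $T'$. Applying Proposition~\ref{prop:linear}(1) to each row of $\Gamma$ gives $\Gamma=0$ on $T'$. In the conic type we are left with $\Gamma(U)B'=\omega(U,B')U$ for $B'\in T'$, and the same rank argument applies. Thus $\omega=0$ and $\Gamma=0$.

Locally write $\mu\sigma=d\log\rho$ with $\rho>0$, taking $\rho=1$ if $\sigma=0$. Then $G_0=\rho G$ is constant, and~\eqref{eq:dU} becomes
\[
d(\rho U)=G_0\,dX.
\]
The continuous function $\mu_0=\rho\mu$ is an eigenvalue of $G_0$, so it is constant. Differentiating $G_0(\rho U)=\mu_0\rho U$ gives $G_0^2=\mu_0G_0$.

If $\mu_0=0$, then $G_0=0$, because $G_0$ is symmetric or skew-symmetric. The tangent space is then locally constant.

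If $\mu_0\ne0$, then $G_0$ has a nonzero real eigenvalue, so $\kappa=-1$. The matrix $\Pi=G/\mu=G_0/\mu_0$ is an orthogonal projector with $\Pi U=U$, and $d(U/\mu)=\Pi\,dX$. Hence $X_0=\Pi X-U/\mu$ is locally constant, and
\[
(X-X_0)^\top\Pi(X-X_0)=\mu^{-2}I.
\]
In the Stiefel type $\mu$ is locally constant as well.

Finally, $T$ determines $U$ up to sign. Indeed, it determines $F$ and $V$, and an orthogonal $Q$ with $Q\cS^\perp=\cS^\perp$ is scalar by Lemma~\ref{lem:scalar}. Replacing $U$ with $-U$ changes the signs of $G$ and $\mu$. So the vanishing of $\mu$, the matrices $\Pi$ and $X_0$, and $\mu^2$ do not depend on local choices. By connectedness, $\cM$ lies in a single model. It is open there because the dimensions agree.
\end{proof}

\begin{corollary}[Characterization of the Stiefel manifold]\label{cor:compact}
Let $\cM$ be a compact connected smooth submanifold without boundary. If its tangent spaces satisfy Assumption~\ref{ass} and admit formulas of order $k_p$, then
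\[
\cM=\{X_0+rZ:Z\in V\otimes\R^p,\ Z^\top Z=I\}
\]
for some $X_0$, $r>0$ and $V$. In particular, let $p\ge26$ and $n\ge p^3$. Among all compact connected smooth submanifolds without boundary of dimension at least $\dim\St(n,p)$, the only ones with a formula of order $k_p$ at every point are the manifolds $X_0+r\,\St(n,p)$.
\end{corollary}

\begin{proof}
The manifold $\cM$ is open and closed in its model, so it is a connected component. A component is bounded only in the second model, and only if $\Pi$ projects onto all of $V$. In the last statement, Assumption~\ref{ass} holds automatically and the dimension bound forces $V=\R^n$.
\end{proof}

\begin{remark}
Neither tallness nor the codimension bound can simply be dropped from the first statement. The compact manifold $\{[X\ 0]:X\in\St(n,p-1)\}$ has a closed form and is not tall. Its codimension is less than $p(p-1)$ when $n<p(p-1)/2$. For $n\ge3p$, consider the matrices $\left[\begin{smallmatrix}sI\\rX\end{smallmatrix}\right]$ with $X\in\St(n-p,p)$ and $(s,r)$ on a circle in the half-plane $r>0$. They form a tall compact manifold of codimension $p^2+p(p+1)/2-1$, and the argument for the conic type gives a closed form on it.
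\end{remark}

\section{Manifolds used in practice}\label{sec:examples}

For quadratic constraints, Theorem~\ref{thm:main} becomes a simple test.

\begin{corollary}\label{cor:gram}
Let $p\ge26$ and $n\ge2p$. Suppose that $T^\perp=Z\mathcal L$, where $Z\in\R^{n\times p}$ has full column rank and $\mathcal L$ is a nonzero subspace of $\mathbb S^p$ or of $\mathcal A^p$. Then $T$ admits a formula of order $k_p$ if and only if $Z^\top Z$ is scalar and $\mathcal L$ is $\mathbb S^p$, $\mathbb S^p_0$ or $\mathcal A^p$.
\end{corollary}

\begin{proof}
Assumption~\ref{ass} holds, and the listed cases are standard. Conversely, let $T$ be standard. Then $T^\perp$ contains $V^\perp\otimes\R^p$. For $x\ne0$, the space $\mathcal L$ cannot contain $xy^\top$ for all $y$, so $V^\perp=0$. Hence $Z\mathcal L=U\cS^\perp$. It follows that $U=ZP$ for an invertible $P$, and $\mathcal L=P\cS^\perp$. By Lemma~\ref{lem:scalar}, $P$ is scalar.
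\end{proof}

If $\mathcal G$ is a submanifold of the positive definite matrices, the corollary applies to $\{X:X^\top X\in\mathcal G\}$. Here $Z=X$, and $\mathcal L$ is the normal space of $\mathcal G$. Table~\ref{tab} lists examples.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Constraint&$Z$&$\mathcal L$&Formula of order $k_p$\\
\midrule
Stiefel&$X$&$\mathbb S^p$&yes~\cite{skewon}\\
Stiefel with a free scale&$X$&$\mathbb S^p_0$&yes\\
Frobenius sphere&$X$&$\R I$&no\\
Spectral sphere&$X$&$\R vv^\top$&no\\
Oblique (unit columns)&$X$&diagonal&no\\
Diagonal Gram matrix&$X$&symmetric, zero diagonal&no\\
Fixed spectrum, not all equal&$X$&symmetric, commuting with $X^\top X$&no\\
Generalized Stiefel, $X^\top GX=I$&$GX$&$\mathbb S^p$&iff $X^\top G^2X$ is scalar\\
Symplectic Stiefel, $X^\top J_nX=J_p$&$J_nX$&$\mathcal A^p$&iff $X^\top X$ is scalar\\
\bottomrule
\end{tabular}
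\caption{Exact Muon steps at full-rank points, for $p\ge26$ and $n\ge2p$. On the spectral sphere the top singular value is simple and $v$ is its right singular vector. The matrix $G$ is symmetric, and $J_n,J_p$ are the standard symplectic matrices.}\label{tab}
\end{table}

\begin{remark}
Two of these bounds extend to square matrices, for programs that are exact on every input. Suppose that setting all but the first $r$ columns to zero preserves $T$. Running such a program on $[M'\ 0]$ then solves the problem on those $r$ columns, and Theorem~\ref{thm:main} can be applied to it. At full-rank points of the oblique manifold take $r=\min(p,\lfloor n/2\rfloor)$. On the spectral sphere with $n\ge p$, rotate so that $v=e_1$ and take $r=p-1$. In both cases the program needs order greater than $k_r$ whenever $r\ge26$.
\end{remark}

\section{Conclusion}

For $p\ge26$, we classified the tall subspaces and connected tall manifolds of codimension less than $p(p-1)$ on which the Muon step has a closed form. At each point either one polar factor suffices, or an exact formula needs an eigenvalue problem of exponential size. The only compact manifolds in this class with a closed form everywhere are Stiefel manifolds. We have not classified general square or nearly square shapes, and we do not know how far the bound $n\ge p^3$ in Corollary~\ref{cor:compact} can be lowered.

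\begin{thebibliography}{99}\small
\bibitem{muon} K.~Jordan et al. Muon: an optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{skewon} M.~Solonko, A.~Molozhavenko, M.~Rakhuba. Muon on the Stiefel manifold admits an exact closed-form update. arXiv:2608.06218, 2026.
\bibitem{bernstein} J.~Bernstein. Modular manifolds. Thinking Machines Lab blog, 2025.
\bibitem{sso} T.~Xie et al. Controlled LLM training on spectral sphere. arXiv:2601.08393, 2026.
\bibitem{an} K.~An, J.~Li, D.~Goldfarb, S.~Ma. Demystifying manifold constraints in LLM pre-training. arXiv:2605.04418, 2026.
\bibitem{keigwin} B.~Keigwin et al. Gram-space manifold Muon. Tilde Research blog, 2025.
\bibitem{yoshihara} K.~Yoshihara. Different layers, different manifolds: module-wise weight-space geometry in transformer optimization. arXiv:2606.13276, 2026.
\bibitem{imuon} Y.~Li, B.~L.~Pandey, R.~Sah, A.~Han, C.~Mostajeran, P.~Jawanpuria, B.~Mishra. iMuon: intrinsic spectral optimization on Riemannian matrix manifolds. arXiv:2605.09238, 2026.
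\bibitem{yang} K.~Yang, L.~Lai. Manifold constrained steepest descent for smooth and closed-set optimization. arXiv:2601.21487, 2026.
\bibitem{dkw} C.~Davis, W.~M.~Kahan, H.~F.~Weinberger. Norm-preserving dilations and their applications to optimal error bounds. \emph{SIAM J. Numer. Anal.} 19, 1982.
\bibitem{krein} M.~G.~Krein. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications, I. \emph{Mat. Sbornik} 20, 1947.
\bibitem{arv} E.~Andruchow, L.~Recht, A.~Varela. Metric geodesics of isometries in a Hilbert space and the extension problem. \emph{Proc. Amer. Math. Soc.} 135, 2007.
\bibitem{bajaj} C.~Bajaj. The algebraic degree of geometric optimization problems. \emph{Discrete Comput. Geom.} 3, 1988.
\bibitem{nrs} J.~Nie, K.~Ranestad, B.~Sturmfels. The algebraic degree of semidefinite programming. \emph{Math. Program.} 122, 2010.
\bibitem{bannister} M.~J.~Bannister, W.~E.~Devanny, D.~Eppstein, M.~T.~Goodrich. The Galois complexity of graph drawing. arXiv:1408.1422, 2014.
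\bibitem{bcp} L.~Babai, P.~J.~Cameron, P.~P.~P\'alfy. On the orders of primitive groups with restricted nonabelian composition factors. \emph{J. Algebra} 79, 1982.
\bibitem{maroti} A.~Mar\'oti. On the orders of primitive groups. \emph{J. Algebra} 258, 2002.
\bibitem{garding} L.~G\aa rding. An inequality for hyperbolic polynomials. \emph{J. Math. Mech.} 8, 1959.
\bibitem{mt} T.~S.~Motzkin, O.~Taussky. Pairs of matrices with property L. \emph{Trans. Amer. Math. Soc.} 73, 1952.
\bibitem{mumford} D.~Mumford. \emph{The Red Book of Varieties and Schemes}, 2nd ed. Springer, 1999.
\bibitem{kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.
\end{thebibliography}

\appendix
\section{Additional proofs}

\subsection{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}

\begin{proof}
The degree $[K:K_0]$ is the number of preimages of a generic point $(M_1,C)\in\cY$. As $\det C\ne0$, each preimage has $H$ invertible. The substitution $N=AH-M_1$, $G=H^{-1}$ identifies the preimages with the complex solutions $(N,G)$, with $N$ normal and $G$ symmetric, of
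\[
(\mathrm{id}-\cP)\big((M_1+N)G\big)=0,\qquad G\big((M_1+N)^\top(M_1+N)+C\big)G=I.
\]
There are $c$ equations of degree at most two and $p(p+1)/2$ of degree at most four. B\'ezout's inequality gives $[K:K_0]\le2^{c+p(p+1)}\le2^{2p^2}$.

Now suppose that $T$ admits a formula of order $k$. Enlarge $\Bbbk$ to a countable algebraically closed field that contains the entries of our change of basis and of orthonormal bases of $T_1$ and $\cN$. Almost every $M$ has algebraically independent entries over $\Bbbk$. Choose such an $M$ for which a solution $B$ lies in a $k$-tower over $\Bbbk(M)$. Let $M_1\in T_1$ be the projection of its upper block, let $M_2$ be its invertible lower block, and put $C=M_2^\top M_2$.

By duality of the spectral and nuclear norms, the optimal value of~\eqref{eq:mmp} is
\[
-\min_{N\in\cN}\|Z\|_*,\qquad Z=\begin{bmatrix}M_1+N\\M_2\end{bmatrix}.
\]
For a minimizing $N$ we have $\langle Z,B\rangle=-\|Z\|_*$. Since $Z$ has full column rank, this forces $B=-ZH^{-1}$ with $H=(Z^\top Z)^{1/2}$. The upper block $A=(M_1+N)H^{-1}$ of $-B$ lies in $T_1$, and $\Phi(A,H)=(M_1,C)$. The lower block of $-B$ is $M_2H^{-1}$, so the entries of $H$ lie in the tower too.

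The point $(M_1,C)$ is generic in $\cY$ over $\Bbbk$. Comparing transcendence degrees shows that $(A,H)$ is generic in $\cX$. As $\Bbbk$ is algebraically closed, the normal closure of $\Bbbk(A,H)/\Bbbk(M_1,C)$ has Galois group $\mathfrak G$.

Let $z$ list the coordinates of the $\cN$-component of $M$ and the entries of $M_2$ strictly below the diagonal. Given $C$, $z$ and the first $j-1$ columns of $M_2$, the first $j$ entries of column $j$ satisfy $j-1$ independent linear equations and one quadratic norm equation. So $\Bbbk(M)$ is a $2$-tower over $\Bbbk(M_1,C,z)$. Counting transcendence degrees shows that $z$ is algebraically independent over $\Bbbk(M_1,C)$. Adjoining $z$ therefore does not change the Galois group.

Thus $\mathfrak G$ is a quotient of the Galois group of the normal closure of a $k$-tower. That group has a subnormal series whose factors are cyclic or are subgroups of $\mathrm{Sym}(k)$. A simple section of it is a section of one of these factors. For $m>k\ge4$, the group $\mathrm{Alt}(m)$ is simple, nonabelian and of order greater than $k!$. So it is not a section of $\mathfrak G$.
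\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

\begin{proof}
Call the matrices $fw^\top$ with $f\in F$, and $U(vw^\top+\kappa wv^\top)$, \emph{elementary}. They have rank at most two and span $T'$. If $E\subset\R^p$ has dimension at least two, then the vectors $B'y$ with $B'\in T'$ and $y\in E$ span $V$.

\emph{Part 1.} Let $B$ be elementary and $y\in\ker B$. Then $\eta(B)^\top B'y=0$ for all $B'\in T'$, so $\eta(B)\perp V$. By linearity this holds on $T'$. If $U$ is in the domain of $\eta$, then $\eta(U)^\top B'=\eta(B')^\top U=0$ for all $B'\in T'$, so $\eta(U)\perp V$.

\emph{Part 2.} We begin with a claim. Let $U^\top Z$ be skew-symmetric and let $\dim E\ge3$. Suppose that, for each elementary $B'$, the form $\beta(x,y)=\langle Zx,B'y\rangle$ on $E$ is the restriction of the form of a matrix in $\cS$. Then $Z$ vanishes on $E$.

To prove this, note that $B'$ kills a nonzero $x\in E$, for which $\beta(x,x)=0$. This excludes a scalar part in the conic type. So $\beta(x,y)=\kappa\beta(y,x)$ in every type. Now fix a nonzero $x\in E$. If $B'$ is elementary and $B'x=0$, then $Zx\perp B'y$ for all $y\in E$. Take a unit $y\in E\cap x^\perp$, and let $B'$ be $fy^\top$, or $U(vy^\top+\kappa yv^\top)$ with $v\perp x,y$. There are two independent choices of $y$, so $Zx$ is orthogonal to $F$ and to $U(x^\perp)$. It is orthogonal to $Ux$ by skew-symmetry. Hence $Zx=0$.

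By~\eqref{eq:second}, the claim applies to $Z=\cK(B)$ and $E=\ker B$ for each elementary $B$. So $\cK(B)$ vanishes on $\ker B$. In particular $\cK(fw^\top)v=0$ for $v\perp w$, which gives $\cK(fw^\top)=Gfw^\top$ for a linear map $G$ on $F$.

Each row of $\cK(U(vw^\top+\kappa wv^\top))$ is a bilinear function $\varphi(v,w)\in\spn(v,w)$ with $\varphi(w,v)=\kappa\varphi(v,w)$. For $v\ne0$, the map $\varphi(v,\cdot)$ preserves every line of $\R^p/\R v$, so it acts there as a scalar $\ell(v)$. Testing on $w\notin\spn(v,v')$ shows that $\ell$ is linear. The difference $\varphi(v,w)-\ell(v)w-\kappa\ell(w)v$ is parallel to $v$, and by symmetry to $w$, so it vanishes. Hence $\cK(U\Theta)=G_1\Theta$ for a fixed matrix $G_1$ whenever $\Theta^\top=\kappa\Theta$. Setting $GU=G_1$ defines $G$ on $\R^n$. It is unique because the columns of $T'$ span $\R^n$.

For elementary $B,B'$, the matrix $B^\top G^\top B'-B'^\top G^\top B$ lies in $\cS$ and has rank at most four. A skew-symmetric matrix plus a nonzero scalar matrix is invertible, so this matrix equals $\kappa$ times its transpose in every type. With $J=G^\top+\kappa G$, this says $B^\top JB'=B'^\top JB$. Multiplying on the right by vectors of $\ker B$ and varying $B'$ gives $B^\top J=0$. Hence $J=0$.

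The matrix $U^\top Gfw^\top$ is skew-symmetric of rank at most one, so $U^\top Gf=0$ for all $f\in F$. The matrix $U^\top GU\Theta$ is skew-symmetric whenever $\Theta^\top=\kappa\Theta$, so $U^\top GU=\mu I$ by Lemma~\ref{lem:scalar}. Together with $G^\top=-\kappa G$, these give $GU=\mu U$.

Finally, in the conic type take $B=U$ and $B'\in T'$ in~\eqref{eq:second}. The term $\cK(B')^\top U=\mu B'^\top U$ is skew-symmetric, so $\cK(U)^\top B'\in\cS$. The claim with $E=\R^p$ gives $\cK(U)=0$.
\end{proof}

\end{document}
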